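# THE NUMBER OF HOPFIELD NETWORKS WITH MULTI-LEVEL NEURONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The distinguishable Hopfield networks with $N$ neurons, $n+1$ output levels and symmetric zero diagonal connections are counted up to a factor $1+o(1)$. The count holds for every fixed $n\ge1$, for arbitrary real levels, and for both prescribed and adjustable thresholds. The information capacity, which Fleisher showed to be of order $N^3$ bits, is thereby determined with an additive error that tends to zero. Its leading term is $\frac12N^3\log_2(n+1)$.

## I. INTRODUCTION

A basic measure of a neural architecture is the number $M$ of different behaviors that its parameters can produce. Abu-Mostafa and St. Jacques [2] called $C=\log_2M$ the information capacity and found it to be of order $N^3$ for Hopfield's model [1]. Fleisher [3] introduced quantized neural networks (Q.N.N.), whose neurons have $n+1$ levels. He proved that they converge when the connections are symmetric with zero diagonal, and obtained
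$$\Omega(N^3)\le C\le N(N^2+N+1)\log_2(n+1).$$
He also suggested that the extra levels multiply the capacity by a factor logarithmic in $n$.

We find an asymptotic formula for $M$ itself. With prescribed thresholds, not all zero, it reads
$$M=\bigl(1+O(N^{-c})\bigr)\,\frac{\bigl(nN(n+1)^{N-1}\bigr)^{\binom N2}}{\binom N2!},\qquad c=c(n)>0 .$$
We know of no earlier asymptotic count of symmetric networks, even for $n=1$.

The closest results concern a single binary neuron. Zuev [4] found the leading term of its capacity using Odlyzko's work on random spans [5]. Kahn, Komlós and Szemerédi [6] reduced the error to $O(N)$ bits, and Xie [7] recently reduced it to $o(1)$ by an arithmetic argument. Logarithmic asymptotics were obtained for a single many-valued neuron in [8], and for binary networks without the symmetry constraint in [9]. Symmetry ties each neuron to all the others, so single neuron counts cannot simply be multiplied.

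Our proof has two parts. The first shows that a random span of bounded codimension contains no unexpected constraint of the network. It adapts the method of [6], which rests on an idea of Halász [10], to a sparse matrix indexed by the edges of the complete graph. The second crosses the remaining dimensions with the Szemerédi–Trotter theorem [11]. Unexpected constraints may appear there, but they are too few to affect the count. Counting regions through random spans is due to Zuev, and the use of ordered bases for this purpose appears in Irmatov [12].

Section II describes the model. Section III gives estimates for random sums, which Section IV applies to random constraints. The main result, Theorem 2, is in Section V, and Section VI is a discussion. The geometric part of the proof is in the Appendix.

## II. THE Q.N.N. AND ITS LINEAR FORMS

Let $Y=\{Y_0<\dots<Y_n\}$ be the set of real levels. The connections satisfy $W_{ij}=W_{ji}$ and $W_{ii}=0$. Neuron $i$ has thresholds $t_{i1}<\dots<t_{in}$ and acts by
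$$X_i^+=Y_l\quad\text{if}\quad t_{il}<\sum_jW_{ij}X_j\le t_{i,l+1},\tag{1}$$
where $t_{i0}=-\infty$ and $t_{i,n+1}=+\infty$.

**Definition 1** (of [2], [3]). Two networks are distinguishable if some neuron responds differently to some state in $Y^N$. The number of distinguishable networks is $M$, and $C=\log_2M$.

Put
$$q=n+1,\qquad D=\binom N2,\qquad H=nNq^{N-1}.$$
A *label* is a triple $\omega=(i,l,x)$, where $i$ is a neuron, $1\le l\le n$, and $x\in Y^{N-1}$ is a state of the other neurons. There are $H$ labels. To each we attach the linear form
$$v_\omega=\sum_{j\ne i}W_{ij}x_j-\tau_{il}\tag{2}$$
on a parameter space $\mathbb R^d$. We treat three cases.

(a) *Prescribed thresholds* $t_{il}=t_l$, not all zero. We add a coordinate $w_0$ and put $\tau_{il}=t_lw_0$. Then $d=D+1$, and networks correspond to $w_0=1$.

(b) *One prescribed threshold, equal to zero.* Here $n=1$, $\tau_{i1}=0$ and $d=D$.

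(c) *Adjustable thresholds.* The $\tau_{il}=t_{il}$ are coordinates, and $d=D+nN$.

Cases (a) and (b) make up the model of [3]. Case (c) with $Y=\{-1,1\}$ is the model of [1], [2].

The *pattern* of a point of $\mathbb R^d$ records which forms are positive there. By (1), two networks are distinguishable exactly when their patterns differ.

We identify forms with their coefficient vectors. Throughout, $n$ is fixed and $N$ is large. Implied constants and the positive constants $c$ depend only on $n$.

## III. CONCENTRATION OF RANDOM SUMS

We use Odlyzko's observation [5]. If the coordinates of $\xi$ are independent and take no value with probability above $p$, then for every subspace $U$
$$\Pr(\xi\in U)\le p^{\operatorname{codim}U}.\tag{3}$$
Indeed, on $U$ some $\dim U$ coordinates determine the rest.

For $a\in\mathbb R^m$ and $\xi$ uniform on $Y^m$, let $\rho(a)=\max_y\Pr(a\cdot\xi=y)$. If $a$ has $k\ge1$ nonzero entries, then
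$$\rho(a)\le\min\bigl(1/2,\sqrt{q/k}\,\bigr).\tag{4}$$
For the second bound, condition on which coordinates of $\xi$ lie in $\{Y_0,Y_1\}$ and on the values of the others. If $j$ of the former have nonzero coefficients, Erdős's inequality [13] bounds each atom by $2^{-j}\binom j{\lfloor j/2\rfloor}\le(j+1)^{-1/2}$. Since $j$ is binomial with parameters $k$ and $2/q$, we have $\mathbb E(j+1)^{-1}\le q/k$, and (4) follows.

The next lemma is a version, for arbitrary levels, of the comparison inequality of [6], [10].

**Lemma 1.** Let $g\ge1$ be an integer and $\mu=1/(8qg^2)$. Let $\zeta$ have independent coordinates, equal to $0$ with probability $1-\mu$ and to each of $\pm1$ with probability $\mu/2$. Put $\tilde\rho(a)=\Pr(a\cdot\zeta=0)$. Then
$$\rho(a)\le\tilde\rho(a)/g+\tilde\rho(a)^2 .$$

**Proof.** Assume $a\ne0$. The numbers $a_jY_l$ generate a free abelian group. Its homomorphisms $\theta$ into $\mathbb R/\mathbb Z$ form a torus, which we give Haar probability measure. Define
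$$f_j(\theta)=\sin^2\bigl(\pi\theta(a_j(Y_1-Y_0))\bigr),\qquad f=\sum_jf_j,\qquad f^*=\max f .$$
Grouping the terms for $Y_0$ and $Y_1$ gives
$$\bigl|\mathbb Ee^{2\pi i\theta(a_j\xi_j)}\bigr|\le1-\tfrac2q+\tfrac2q\sqrt{1-f_j}\le e^{-f_j/q}.$$
Fourier inversion, applied to $a\cdot\xi$ and to $(Y_1-Y_0)\,a\cdot\zeta$, yields
$$\rho\le\int e^{-f/q},\qquad \tilde\rho=\int\prod_j(1-2\mu f_j)\ge\int e^{-f/(2qg^2)}\ge e^{-f^*/(2qg^2)}.$$

Let $\phi(y)$ be the measure of $\{f\le y\}$. Since $\sqrt f$ is subadditive, the $g$-fold sum of this set lies in $\{f\le g^2y\}$. Nonempty compact subsets of a torus satisfy $|A+B|\ge\min(1,|A|+|B|)$ [14]. If $g^2y<f^*$, then $\phi(g^2y)<1$, and so $\phi(y)\le\phi(g^2y)/g$. Therefore
$$\rho\le\int_0^\infty\phi(qy)e^{-y}dy\le\frac1g\int e^{-f/(qg^2)}+e^{-f^*/(qg^2)}\le\frac{\tilde\rho}g+\tilde\rho^{\,2}.\qquad\blacksquare$$

## IV. RANDOM CONSTRAINTS

Let $v_1,v_2,\dots$ be the forms of independent uniformly chosen labels.

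**Theorem 1.** There is an integer $s=s(n)\ge1$ such that, for large $N$, the following hold with probability at least $1-N^{-3}$.

(i) $v_1,\dots,v_d$ are linearly independent.

(ii) Every form $v_\omega$ in the span of $v_1,\dots,v_{d-s}$ is a scalar multiple of one of these vectors.

We first set up notation and prove two lemmas. Let $\mathbf A$ be the matrix with rows $v_1,\dots,v_m$, where $m\le d$. The *type* of a row is its pair $(i,l)$. The rows belonging to neuron $i$ form *block* $i$, and their states $x$ form an $m_i\times(N-1)$ matrix $\mathbf X_i$. The types are *balanced* if each occurs within $2N^{2/3}$ of $N/(2n)$ times. In that case $m_i=N/2+O(N^{2/3})$.

In both lemmas we condition on balanced types. The $d-D$ *threshold columns* of $\mathbf A$ are then fixed. The $D$ *edge columns* are independent random vectors. The column of the edge $ij$ has independent uniform entries from $Y$ in blocks $i$ and $j$, and zeros elsewhere.

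Put $u=\lfloor\varepsilon N\rfloor$, where the constant $0<\varepsilon\le1/10$ is so small that $\binom Nu2^u\le2^{N/(8n)}$.

**Lemma 2.** With probability $1-O(e^{-cN})$ the following hold for every $i$.

(L1) On the rows of type $(i,1)$, any $u$ columns of $\mathbf X_i$ together with the all-ones column are linearly independent.

(L2) The rows of $\mathbf X_i$ are linearly independent after the deletion of any $u$ columns.

(L3) No combination of two or more rows of $\mathbf X_i$, with nonzero coefficients, lies in $Y^{N-1}$.

**Proof.** Expose the columns for (L1), and the rows for (L2), one at a time. By (3), each property fails with probability at most $N\binom Nu2^{u-N/(3n)}$, which is exponentially small.

For (L3) we argue as in [5]. Suppose that (L2) holds and that $k\ge2$ rows violate (L3), with coefficients $a_1,\dots,a_k$. These rows are nonsingular on some $k$ columns. Once those columns are exposed, there are at most $q^k$ possibilities for $a$. Each of the remaining $N-1-k\ge N/3$ columns gives a value in $Y$ with probability at most
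$$\beta_k=\min\bigl(1-q^{-k},\,q\sqrt{q/k}\,\bigr).$$
The first bound holds because $a_1Y+\dots+a_kY$ has more than $q$ elements, and the second follows from (4). The total probability is at most
$$\sum_{k=2}^{m_i}\binom Nk^2q^k\beta_k^{N/3}.$$
For $k$ above a suitable constant, each term is at most $(4q)^N(q^3/k)^{N/6}\le2^{-N}$. Each of the boundedly many other terms is exponentially small. A union bound over $i$ finishes the proof. $\blacksquare$

For a set $S$ of $u$ neurons, call the threshold columns and the columns of edges inside $S$ *inner*. Call all other columns *outer*. Let $\mathcal G$ be the event that the inner columns are linearly independent for every such $S$.

Property (L1) implies $\mathcal G$. To see this, take a parameter vector, with $W$ supported inside $S$, on which all rows vanish. For each $i$, the sum $\sum_jW_{ij}x_j$ is constant on the rows of type $(i,1)$, so $W=0$. Every type occurs, so all $\tau_{il}$ vanish, and the vector is zero. Note also that adding a row preserves $\mathcal G$.

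A *relation* is a nonzero $a\in\mathbb R^m$ orthogonal to all columns of $\mathbf A$. Write $a_i$ for its part in block $i$, and say that $a$ *meets* that block if $a_i\ne0$. A relation is *minimal* if every relation supported within its support is a multiple of it.

**Lemma 3.** There is $\kappa=\kappa(n)>0$ with the following property. If $m=d-s+1$ with $s\ge1$, then the probability that $\mathcal G$ holds and some minimal relation meets more than $u$ blocks is at most
$$(De^{-\kappa N})^s+e^{-cN^2}.$$

**Proof.** A fixed $a$ is orthogonal to the column of an edge $e=ij$ with probability at most $\rho_e(a)=\min(\rho(a_i),\rho(a_j))$.

We use the following form of an argument in [6]. Fix a set $R$ of rows, a set $J$ of edges and a number $p$. Consider the event that both of these hold:

- on the rows $R$, the columns in $J$ lie in the span of the other columns;
- some relation $a$ supported in $R$ has $\rho_e(a)\le p$ for all $e\in J$.

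This event has probability at most
$$p^{|J|}.\tag{5}$$
Indeed, expose the other columns. If the event is still possible, choose a vector supported in $R$, orthogonal to them, with $\rho_e\le p$ on $J$. On the event, this vector must also be orthogonal to each of the independent columns in $J$.

Given a minimal relation $a$ meeting more than $u$ blocks, let $R$ be its support. Let $S$ consist of the $u$ indices with largest $\rho(a_i)$, with ties broken by index, and put $\rho_*=\min_{i\in S}\rho(a_i)$. An outer edge has an endpoint outside $S$, so
$$\rho_e(a)\le\rho_*\quad\text{for every outer edge }e.\tag{6}$$

Choose $0<\eta\le\varepsilon/10$ with $(e/\eta)^{2\eta}\le2^{\varepsilon/6}$. Choose an integer $g>2$ such that $\Lambda=\varepsilon(g-2)/5$ satisfies $\Lambda^{\varepsilon/20}\ge8$. Take $\mu$ from Lemma 1 and put $\kappa=\mu/5$. Four cases cover all possibilities. We use $d\le N^2$ throughout.

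*Case 1: $\rho_*\le e^{-\kappa N}$.* The rank of $\mathbf A$ is at most $m-1=d-s$. By $\mathcal G$, the inner columns extend to a column basis, and this basis omits at least $s$ outer columns. Apply (5) and (6), using all rows and a set $J$ of $s$ omitted columns. Summing over $J$ gives at most $(De^{-\kappa N})^s$.

*Case 2: $|R|\le\eta N^2$.* Choose a column basis $I$ for the rows $R$, so that $|I|<|R|$. Let $J$ consist of the edges outside $I$ that touch a block met by $a$. Then
$$|J|\ge u(N-1)/2-\eta N^2\ge\varepsilon N^2/3,$$
and $\rho_e(a)\le1/2$ on $J$. The pair $(R,I)$ determines $J$, and there are at most $(e/\eta)^{2\eta N^2}$ pairs. By (5), this case contributes at most $2^{-\varepsilon N^2/6}$.

*Case 3: $|R|>\eta N^2$ and $\rho_*>N^{-1/4}$.* Let $T=\{i:\rho(a_i)\le N^{-1/4}\}$. It is disjoint from $S$, so $|T|\le N-u$. By (4), each block outside $T$ contains at most $q\sqrt N$ rows of $R$. Hence
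$$|R|\le|T|N/2+O(N^{5/3}),$$
which also gives $|T|\ge\eta N$. The number of edges touching $T$ is
$$|T|(2N-|T|-1)/2\ge|T|(N+u-1)/2 .$$
A column basis for the rows $R$ therefore omits at least $\varepsilon\eta N^2/3$ of these edges. Summing (5) over $R$ and $J$ gives at most $4^dN^{-\varepsilon\eta N^2/12}\le2^{-N^2}$.

*Case 4: $e^{-\kappa N}<\rho_*\le N^{-1/4}$.* Here we replace many columns by auxiliary vectors that are more likely to be orthogonal to $a$. Let $h=\lfloor uN/16\rfloor$, so that $h\ge\varepsilon N^2/20$. Generate $z_1,\dots,z_h\in\mathbb R^m$ independently of each other and of $\mathbf A$. For each of them, pick a block uniformly, fill it with the distribution $\zeta$ of Lemma 1, and put zeros elsewhere.

Fix $a$ with $\rho_*$ in the stated range. We claim that every subspace $U\subset\mathbb R^m$ of dimension at most $uN/8$ satisfies
$$\Pr(z_1\in a^\perp\setminus U)\ge\Lambda\rho_*.\tag{7}$$
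The intersections of $U$ with the coordinate spaces of the blocks have total dimension at most $\dim U$. So for at least $u/2$ indices $i\in S$, the intersection has dimension at most $N/4$, and hence codimension at least $N/5$ in its block. Given that such a block is picked, (3) shows that $z_1\in U$ with probability at most $(1-\mu)^{N/5}<\rho_*$.

Also $\tilde\rho(a_i)\ge g\rho_*/2$ for $i\in S$. This follows from Lemma 1 if $\tilde\rho(a_i)\le1/g$, and from $\rho_*\le N^{-1/4}$ otherwise. The probability in (7) is thus at least $\frac u{2N}(\frac g2-1)\rho_*\ge\Lambda\rho_*$, as claimed.

Now fix $R$. Let $a$ range over one representative of each line that can occur in this case with support $R$. There are finitely many. Let $E_a$ be the event that $\mathcal G$ holds and $a$ is a minimal relation. Let $E_a'$ be the event that, in addition, $z_1,\dots,z_h$ lie in $a^\perp$ and are linearly independent modulo the inner columns. Since $\binom u2+nN+h\le uN/8$, repeated use of (7) gives
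$$\Pr(E_a')\ge(\Lambda\rho_*)^h\Pr(E_a).\tag{8}$$

On $E_a'$, the $d$ columns and the $h$ auxiliary vectors span a space of dimension less than $d$. Extend the inner columns and the auxiliary vectors to a basis of this space, using outer columns. Some set $J$ of $h$ outer columns is left out. By minimality, the following event then occurs:

$E_{a,J}$: the vectors supported in $R$ that are orthogonal to $z_1,\dots,z_h$ and to all columns outside $J$ are exactly the multiples of $a$.

This event is independent of the columns in $J$, and on $E_a'$ those columns are orthogonal to $a$. By (6),
$$\Pr(E_a')\le\rho_*^h\sum_J\Pr(E_{a,J}).\tag{9}$$
Together, (8) and (9) give $\Pr(E_a)\le\Lambda^{-h}\sum_J\Pr(E_{a,J})$. For fixed $R$ and $J$, the events $E_{a,J}$ are disjoint as $a$ varies. Summing over $a$, $J$ and $R$ bounds this case by $4^d\Lambda^{-h}\le2^{-N^2}$. $\blacksquare$

**Proof of Theorem 1.** Fix an integer $s>(1+\ln q)/\kappa$. Call a sample *regular* if every type occurs within $N^{2/3}$ of $N/(2n)$ times and (L1)–(L3) hold. By Chernoff's bound and Lemma 2, the samples of sizes $d$ and $d-s$ are both regular with probability $1-O(e^{-cN^{1/3}})$.

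If a relation does not meet block $j$, then for $i\ne j$ its part $a_i$ is orthogonal to column $j$ of $\mathbf X_i$. Consequently, a relation meeting at most $u$ blocks cannot meet a block that satisfies (L2). Lemma 3, applied with $m=d$, now shows that a regular sample violates (i) with exponentially small probability.

Suppose that $v_1,\dots,v_{d-s}$ are regular and linearly independent, and that $\omega=(i,l,x)$ violates (ii). Append $v_\omega$ as a row. The new matrix has balanced types and satisfies $\mathcal G$. It has a unique relation up to scale, which is therefore minimal. If this relation met at most $u$ blocks, it could meet only block $i$. Then $x$ would be a combination of two or more of the original rows of $\mathbf X_i$, contrary to (L3). So it meets more than $u$ blocks.

Whenever a violating label exists, the next random label is one with probability at least $1/H$. By Lemma 3, the situation just described has probability at most
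$$H\bigl((De^{-\kappa N})^s+e^{-cN^2}\bigr),$$
which is exponentially small by the choice of $s$. $\blacksquare$

## V. INFORMATION CAPACITY OF THE Q.N.N.

**Theorem 2.** For every $n\ge1$ there is $c>0$ such that the following formulas hold, uniformly in the levels and in the prescribed thresholds.

(a) For prescribed thresholds, not all zero,
$$M=\bigl(1+O(N^{-c})\bigr)\frac{H^D}{D!}.$$

(b) For a single prescribed threshold equal to zero,
$$M=\bigl(2+O(N^{-c})\bigr)\frac{H^{D-1}}{(D-1)!}.$$

(c) For adjustable thresholds,
$$M=\bigl(2+O(N^{-c})\bigr)\frac{H^{D+nN-1}}{(n!)^N\,(D+nN-1)!}.$$

**Proof.** We start with upper bounds for patterns. A family of $p$ affine functions on $\mathbb R^k$ has at most $\Phi(p,k)=\sum_{j\le k}\binom pj$ patterns. To see this, choose a point for each pattern and subtract a small positive constant from all the functions. The chosen points now lie in distinct regions of an arrangement of at most $p$ hyperplanes, and Schläfli's classical bound $\Phi(p,k)$ applies.

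For linear forms, scale the first nonzero coordinate of a point to $\pm1$. This gives the bound $1+2\sum_{j<k}\Phi(p,j)$. When $p=H+O(N)$ and $2\le k\le d$, the affine and linear bounds are respectively
$$\bigl(1+O(e^{-cN})\bigr)\frac{H^k}{k!}\qquad\text{and}\qquad\bigl(2+O(e^{-cN})\bigr)\frac{H^{k-1}}{(k-1)!}.\tag{10}$$

Let $\Pi$ be the number of patterns of the forms (2) on all of $\mathbb R^d$. To bound it below, keep only the labels in which $x$ takes every level at least twice. This discards an exponentially small fraction of the labels. A retained form has at least two nonzero edge coefficients, so it determines $i$, and then $x$ and $l$. If two retained forms are proportional with ratio $\lambda$, then $\lambda Y=Y$, so $\lambda=\pm1$.

A sample of $d$ labels consists of retained labels with probability $1-o(1)$. By Theorem 1, the retained forms therefore satisfy the hypothesis of Theorem A in the Appendix. That theorem and (10) give
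$$\Pi=\bigl(2+O(N^{-c})\bigr)\frac{H^{d-1}}{(d-1)!}.\tag{11}$$

In case (a), exactly $M$ patterns occur on $w_0>0$, and $M\le\Phi(H,D)$. At most $\Phi(H,D)$ patterns occur on $w_0<0$, and $O(H^{D-1}/(D-1)!)$ occur on $w_0=0$. Subtracting these last two bounds from (11) gives the matching lower bound for $M$.

In case (b), $M=\Pi$.

In case (c), raising the thresholds slightly preserves a pattern, so every pattern occurs with distinct thresholds. Sorting the thresholds of each neuron produces a network. Its transitions and the $N$ sorting permutations determine the original pattern. Hence $\Pi\le(n!)^NM$.

Conversely, adjoin the $N\binom n2$ forms $t_{il}-t_{il'}$ with $l<l'$. Take $M$ distinguishable networks and permute the thresholds of each neuron in all ways. This gives $(n!)^NM$ distinct patterns of the enlarged family. The second bound in (10) completes the proof. $\blacksquare$

Stirling's formula gives the capacity.

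**Corollary.** In case (a),
$$C=\binom N2\log_2\frac{2en(n+1)^{N-1}}{N-1}-\frac12\log_2\bigl(\pi N(N-1)\bigr)+O(N^{-c}).$$
For Hopfield's original model, with $d=N(N+1)/2$,
$$C=1+(d-1)(N-1+\log_2N)-\log_2\bigl((d-1)!\bigr)+O(N^{-c}).$$
In all three cases, $C=\frac12N^3\log_2(n+1)-\frac12N^2\log_2N+O(N^2)$.

## VI. DISCUSSION

The capacity of the Q.N.N. has been determined to within a vanishing number of bits. We close with three remarks.

(a) The ratio of the capacity with $n+1$ levels to the binary capacity tends to $\log_2(n+1)$. This proves the suggestion in [3] with its exact constant. The upper bound given there is asymptotically twice the true value.

(b) The formulas do not involve the positions of the levels or the spacing of the thresholds. Within case (a), no choice of quantizer gains even one bit over another once $N$ is large.

(c) The exponent $c$ obtained here is small and has not been optimized. Theorem 2 makes no claim when $n$ grows with $N$.

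## APPENDIX

We prove the lower bound on patterns used in Section V. Two classical results are needed.

*Szemerédi–Trotter* [11]. Given at most $V$ points in the real plane and $k\ge2$, the number of lines containing at least $k$ of them is $O(V^2/k^3+V/k)$. By generic projection, the same holds in every real projective space.

*Whitney and Zaslavsky* (see [15]). Take a nonempty finite ordered list of nonzero real linear forms, with proportional forms allowed. A *broken circuit* is a minimal dependent set with its first element removed. Let $b_j$ count the $j$-element sets containing no broken circuit. Then the kernels of the forms cut the space into $\sum_jb_j$ regions, and $\sum_j(-1)^jb_j=0$. In particular, there are at least $2b_j$ regions for every $j$.

**Theorem A.** Fix $s\ge1$. Let $\mathcal V$ be a set of $V$ nonzero linear forms on $\mathbb R^d$, in which distinct proportional forms are negatives of each other. Draw $v_1,\dots,v_d$ independently and uniformly from $\mathcal V$, and put $F_r=\operatorname{span}(v_1,\dots,v_r)$. Suppose that, with probability at least $1-1/d$,
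$$\dim F_d=d\qquad\text{and}\qquad\mathcal V\cap F_{d-s}\subset\{\pm v_1,\dots,\pm v_{d-s}\}.\tag{A.1}$$
Then, with $\gamma=5^{-s}$, the number of patterns of $\mathcal V$ is at least
$$\bigl(2-O_s(d^{-\gamma})\bigr)\frac{V^{d-1}}{(d-1)!}.$$

**Proof.** We may assume that $d$ is large in terms of $s$. For an independent set $B\subset\mathcal V$ of size $d-1$, define its set of extra forms by
$$Z(B)=(\mathcal V\cap\operatorname{span}B)\setminus(B\cup-B).$$
In the first two steps, $B=\{v_1,\dots,v_{d-1}\}$.

*Step 1: there are few extra forms.* Let $y_r=|\mathcal V\cap(F_r\setminus F_{r-1})|$. We claim that, for $2\le r\le d-1$ and $2\le L\le d^{1/5}$,
$$\Pr(y_r>L^5)\le2\Pr(y_{r-1}>L)+O(1/L).\tag{A.2}$$

Given $v_1,\dots,v_{r-2}$, map $\mathcal V\setminus F_{r-2}$ to the projective space of the quotient by $F_{r-2}$. Call an image point *light* if it has at most $L$ preimages. The vectors $v_{r-1}$ and $v_r$ are exchangeable. Hence they map to distinct light points $P$ and $Q$, except with total probability at most $1/d+2\Pr(y_{r-1}>L)$. When they do, let $\nu$ be the number of light points on the line $PQ$. Put $K=L^3$ and consider three ranges.

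If $\nu>V/K$, then $v_{r+1}\in F_r$ with conditional probability above $1/K$. By (A.1), this range has probability at most $K/d\le1/L$.

For $K\le\nu\le V/K$, apply Szemerédi–Trotter with $k=K,2K,4K,\dots$ up to $V/K$. The number of ordered pairs of light points on such lines is at most
$$\sum_kO\bigl(k^2(V^2/k^3+V/k)\bigr)=O(V^2/K).$$
Each pair is drawn with probability at most $L^2/V^2$. So this range has probability $O(1/L)$.

Let $E$ be the remaining event, that $P$ and $Q$ are distinct and light and $\nu<K$. Fix $v_1,\dots,v_{r-1}$ and $z\in\mathcal V\setminus F_{r-1}$. If $z\in F_r$, then $PQ$ is the line through $P$ and the image of $z$. Thus at most $KL$ choices of $v_r$ give both $E$ and $z\in F_r$. Summing over $z$ yields $\mathbb E(y_r\mathbf 1_E)\le KL=L^4$. Markov's inequality gives $\Pr(E,\ y_r>L^5)\le1/L$, which proves (A.2).

By (A.1), $\Pr(y_{d-s}>2)\le1/d$. Apply (A.2) for $r=d-s+1,\dots,d-1$, with $L=d^\gamma,d^{5\gamma},\dots$ in turn. With probability $1-O_s(d^{-\gamma})$, we find that (A.1) holds and
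$$|Z(B)|\le y_{d-s+1}+\dots+y_{d-1}\le sd^{1/5}.\tag{A.3}$$

*Step 2: extra forms have long expansions.* Suppose that $v_1,\dots,v_{d-1}$ are linearly independent and that some $z\in Z(B)$ uses fewer than $3d/4$ of them in its expansion. Permute these vectors at random. With probability at least $5^{-s}$, the last $s-1$ are unused, and then the permuted sequence violates (A.1). The permuted sequence has the original distribution. So such a $z$ exists with probability at most $5^s/d$.

*Step 3: choice of an order.* Mark one form from each pair $\{v,-v\}\subset\mathcal V$, and leave all other forms unmarked. At least half of $\mathcal V$ is unmarked. By Chebyshev's inequality, at least $d/3$ of $v_1,\dots,v_{d-1}$ are unmarked with probability $1-O(1/d)$.

Given an order on $\mathcal V$, call an independent $(d-1)$-set $B$ *admissible* if the expansion of every $z\in Z(B)$ uses an unmarked element of $B$ that precedes $z$.

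We have shown that, with probability $1-O_s(d^{-\gamma})$, the sampled set satisfies (A.3) and every extra form uses at least $d/12$ unmarked elements. Under a uniformly random order, such a set fails to be admissible with probability at most $sd^{1/5}\cdot12/d$. We can therefore fix an order for which the number of admissible sets is at least
$$\bigl(1-O_s(d^{-\gamma})\bigr)\frac{V^{d-1}}{(d-1)!}.\tag{A.4}$$

*Step 4: counting patterns.* Group the admissible sets $B$ by their marked part $B_0$, and fix a part $B_0$ that occurs. Admissibility and independence give
$$\mathcal V\cap\operatorname{span}B_0=B_0\cup-B_0.\tag{A.5}$$
Let $\mathcal U$ be the list of unmarked forms outside $\operatorname{span}B_0$, restricted to the common kernel of $B_0$. These restrictions are nonzero. The list is nonempty because the unmarked forms span a space of dimension $d$.

For each $B$ in the group, $B\setminus B_0$ is an independent subset of $\mathcal U$. It contains no broken circuit. Otherwise, the removed first element $z$ would lie in $\operatorname{span}B$. It is not in $\pm B_0$, by the definition of $\mathcal U$. It is not in $B\setminus B_0$, by independence. It is not in $-(B\setminus B_0)$, since two opposite forms cannot both be unmarked. So $z\in Z(B)$, and $z$ precedes every unmarked element of its expansion. This contradicts admissibility.

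By the theorem of Whitney and Zaslavsky, $\mathcal U$ has at least twice as many regions as the group has members. Points of different regions have different patterns.

Finally, by (A.5), the marked forms vanishing at a point of such a region are exactly those in $B_0$. The pattern reveals this set, because a marked form $v$ vanishes exactly when neither $v$ nor $-v$ is positive. Different groups therefore give different patterns. The total number of patterns is at least twice (A.4). $\blacksquare$

# LIST OF REFERENCES

[1] Hopfield J. J., "Neural networks and physical systems with emergent collective computational abilities", Proc. Nat. Acad. Sci. USA, Vol. 79 (1982), pp. 2554-2558.

[2] Abu-Mostafa Y. S. and St. Jacques J., "Information capacity of the Hopfield model", IEEE Trans. Inform. Theory, Vol. 31 (1985), pp. 461-464.

[3] Fleisher M., "The Hopfield model with multi-level neurons", Neural Information Processing Systems (1987), pp. 278-289.

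[4] Zuev Yu. A., "Asymptotics of the logarithm of the number of threshold functions of the algebra of logic", Soviet Math. Dokl., Vol. 39 (1989), pp. 512-513.

[5] Odlyzko A. M., "On subspaces spanned by random selections of ±1 vectors", J. Combin. Theory Ser. A, Vol. 47 (1988), pp. 124-133.

[6] Kahn J., Komlós J. and Szemerédi E., "On the probability that a random ±1-matrix is singular", J. Amer. Math. Soc., Vol. 8 (1995), pp. 223-240.

[7] Xie X., "Boolean threshold functions, neuron capacity, and memory retrieval", arXiv:2609.29756 (2026).

[8] Irmatov A. A. and Kovijanić Ž. D., "On the asymptotics of the logarithm of the number of threshold functions of K-valued logic", Diskretnaya Matematika, Vol. 10, No. 3 (1998), pp. 35-56.

[9] Baldi P. and Vershynin R., "On neuronal capacity", Advances in Neural Information Processing Systems, Vol. 31 (2018), pp. 7729-7738.

[10] Halász G., "Estimates for the concentration function of combinatorial number theory and probability", Period. Math. Hungar., Vol. 8 (1977), pp. 197-211.

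[11] Szemerédi E. and Trotter W. T., "Extremal problems in discrete geometry", Combinatorica, Vol. 3 (1983), pp. 381-392.

[12] Irmatov A. A., "Arrangements of hyperplanes and the number of threshold functions", Acta Appl. Math., Vol. 68 (2001), pp. 211-226.

[13] Erdős P., "On a lemma of Littlewood and Offord", Bull. Amer. Math. Soc., Vol. 51 (1945), pp. 898-902.

[14] Macbeath A. M., "On measure of sum sets II. The sum-theorem for the torus", Proc. Cambridge Philos. Soc., Vol. 49 (1953), pp. 40-43.

[15] Stanley R. P., "An introduction to hyperplane arrangements", in Geometric Combinatorics, IAS/Park City Math. Ser., Vol. 13 (2007), pp. 389-496.
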